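\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{High-Frequency Band Gaps in Three-Dimensional Maxwell's Equations for Smooth Isotropic and Chiral Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how wide a complete band gap of the three-dimensional Maxwell equations can be at a high frequency $\omega$. The medium is lossless and nondispersive, its constitutive matrix is bounded and uniformly positive definite, and its contrast is arbitrary. For every biisotropic medium whose coefficients have bounded derivatives of all orders, ordinary dielectrics included, we prove that the width is $O(1/\omega)$. Now let the chirality be bounded away from zero, and let the anisotropy be small in comparison with it. Then the width is $O(\omega^{1-s}\log^s\omega)$ for coefficients with $s$ bounded continuous derivatives, and it is $O(e^{-c\omega})$ for uniformly analytic coefficients. Thus the classical link between smoothness and gap widths for Hill's equation extends to three-dimensional chiral crystals, with no assumption on the rays or on the impedance. Periodicity is not required. For disordered analytic media of this chiral class, we also prove that the averaged third moment of a wave packet is bounded below by a linear function of time, up to times that are exponentially large in the frequency. The proofs attach a nonzero degree to one helicity of the single-curl operator and show that it persists in very narrow frequency windows. We do not decide whether the number of gaps is finite.
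\end{abstract}

% ======================================================================
\section{Introduction}
% ======================================================================

A complete band gap is an interval of frequencies at which light cannot propagate in any direction or polarization. Such gaps are a main reason for computing photonic band structures, and they provide the classical route to the localization of light by disorder \cite{FigotinKlein,John}. Chern, Hsieh, Huang, Lin, and Wang \cite{Chern} used a singular value decomposition of the discrete single-curl operator to compute the lowest bands of three-dimensional chiral crystals. The discrete problem beyond their positivity assumption is analyzed in \cite{Liang}. Any such computation sees finitely many bands. We ask what can happen in all the remaining ones, and how the answer depends on the chirality.

The source-free Maxwell equations in a bianisotropic medium are
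\[
\nabla\times E=\imath\omega(\zeta E+\mu H),\qquad
\nabla\times H=-\imath\omega(\varepsilon E+\xi H).
\]
For $u=(E,H)$ they form the eigenvalue problem $\cC u=\omega Mu$, where
\[
\cC=J\otimes(\nabla\times),\qquad
J=\begin{bmatrix}0&\imath\\-\imath&0\end{bmatrix},\qquad
M=\begin{bmatrix}\varepsilon&\xi\\ \zeta&\mu\end{bmatrix}.
\]
We always assume that, for some $0<a\le b$,
\begin{equation}\label{eq:pos}
M(x)=M(x)^*,\qquad aI_6\preceq M(x)\preceq bI_6\qquad(x\in\R^3).
\end{equation}
This is the continuous form of the condition under which the problem in \cite{Chern} becomes Hermitian and definite. The Maxwell operator $\cA=M^{-1}\cC$ is then self-adjoint on $L^2(\R^3;\mathbb{C}^6)$ for the inner product $\langle Mu,v\rangle$. A \emph{gap} is a component of $(0,\infty)\setminus\spec\,\cA$.

Replacing each $3\times3$ block of $M$ by one third of its trace gives the isotropic part
\[
m=\begin{bmatrix}\varepsilon_{\rm iso}&\tau+\imath\gamma\\ \tau-\imath\gamma&\mu_{\rm iso}\end{bmatrix},\qquad aI_2\preceq m\preceq bI_2 .
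\]
The real function $\gamma$ is the chirality. The medium is \emph{biisotropic} if $M=m\otimes I_3$. We call it \emph{chirality dominated} if, for some $\gamma_0>0$ and all $x$,
\begin{equation}\label{eq:dom}
|\gamma(x)|\ge\gamma_0,\qquad \|M(x)-m(x)\otimes I_3\|\le\frac{a\gamma_0}{4b}.
\end{equation}
The number $\gamma_0$ may be arbitrarily small. We consider three classes of media, each with a rate $\delta(\omega)$.
\begin{itemize}
\item[(H1)] $M$ is biisotropic and has bounded derivatives of all orders. The chirality may vanish. Here $\delta(\omega)=\omega^{-2}$.
\item[(H2)] $M$ is chirality dominated and has bounded continuous derivatives up to an integer order $s\ge1$. Here $\delta(\omega)=(\omega^{-1}\log\omega)^s$.
\item[(H3)] $M$ is chirality dominated and has a bounded holomorphic extension to a tube $|\mathrm{Im}\,x|<2\varrho_0$. Here $\delta(\omega)=e^{-c_*\omega}$ with a sufficiently small $c_*>0$.
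\end{itemize}
By the \emph{data} we mean $a$, $b$, and the parameters and bounds in the relevant hypothesis. The constant $c_*$ depends only on the data.

For Hill's equation, smoothness of the potential forces the gaps to shrink rapidly \cite{Hochstadt}, and analyticity forces them to shrink exponentially \cite{Trubowitz}. For Schr\"odinger operators with smooth periodic potentials in higher dimensions, Parnovski \cite{Parnovski} proved the Bethe--Sommerfeld conjecture that there are only finitely many gaps. Much less is known for Maxwell's equations; see \cite{Kuchment}. Vorobets \cite{Vorobets} proved finiteness for separable dielectrics that are constant in one direction. Ammari, Gao, and Qiu \cite{Ammari} used thin layers to construct a planar medium with infinitely many gaps for TE modes. We know of no earlier bound, even by a negative power of $\omega$, for the gaps of a general smooth three-dimensional crystal.

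There are three obstacles. (i) The coefficients enter the principal part, so the medium is not a small perturbation of a homogeneous one at any frequency. (ii) The rays may be chaotic, so accurate quasimodes are not available in general. (iii) Counting bands is too crude, since a Weyl law with remainder $O(\omega^2)$ only bounds the widths by a constant.

We use a topological property of the single-curl operator instead. Our results are the following.
\begin{itemize}
\item Under any of (H1)--(H3), every $\omega\ge2$ lies within $C\omega\delta(\omega)$ of the spectrum (Theorem~\ref{thm:gap}). The medium need not be periodic.
\item Consequently, the gaps of the double-curl operator of a smooth isotropic dielectric crystal have uniformly bounded lengths. In an analytic chirality dominated crystal, all gaps above $\Omega$ together have length $O(e^{-c\Omega})$ (Corollary~\ref{cor:crystal}).
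\item Under any of (H1)--(H3), waves with frequencies of order $\Omega$ have an averaged third moment that is bounded below by a linear function of the time $T$, for $T\le c/(\Omega\delta(\Omega))$ (Theorem~\ref{thm:transport}). Under (H3), the localization length defined by this moment is therefore at least exponentially large in $\Omega$, however strong the disorder is.
\end{itemize}

Several ingredients come from earlier work. Helicity is exactly conserved when the impedance is constant; see \cite{Fernandez}. Micklitz and Altland \cite{Micklitz} argued on physical grounds that topology protects light against localization on the scales on which helicity is conserved, and this is the idea closest to ours. The degree that we use is the odd Chern number, which obstructs gaps and localization on the boundary of a topological insulator \cite{Prodan}. Germinet, Klein, and Schenker \cite{GKS} derived growth of moments from a topological invariant for random Landau Hamiltonians. We also use the ideas of almost invariant subspaces \cite{Teufel} and of exponential weights in phase space \cite{Martinez}. In our media the impedance varies by an arbitrary amount and helicity is not conserved. The main work is to construct a substitute for it that is accurate to order $\delta(\omega)$.

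Section~\ref{sec:degree} computes the degree carried by the eigenvectors of the single-curl operator. Section~\ref{sec:sep} separates the two helicities in an inhomogeneous medium. Section~\ref{sec:main} proves the results on gaps and propagation, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the appendix.

We write $\imath=\sqrt{-1}$, $D=-\imath\nabla$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The coordinate vectors are $e_1,e_2,e_3$, and $\chi_Q$ is the indicator function of $Q$. Norms refer to the unweighted space $L^2$, and $\|\cdot\|_r$ is the Schatten norm. A $2\times2$ matrix $\pi$ is identified with $\pi\otimes I_3$. Unless stated otherwise, the positive constants $c$, $C$, and $\omega_0$ depend only on the data. In particular, they do not depend on a period lattice.

% ======================================================================
\section{Eigendecomposition and degree of the single-curl operator}\label{sec:degree}
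% ======================================================================

We begin with the symbol. Put $S(p)=J\otimes(\imath p\times)$, so that $\cC=S(D)$. For $p\ne0$, let $\Pi_+$, $\Pi_0$, $\Pi_-$ be the eigenprojections of $\imath p\times$ for the eigenvalues $|p|$, $0$, $-|p|$. In spherical coordinates, $\Pi_\pm=e_\pm e_\pm^*$ with $e_\pm=(e_\theta\pm\imath e_\varphi)/\sqrt2$. We need two facts:
\begin{gather}
\Pi_+(v\times)\Pi_-=\Pi_-(v\times)\Pi_+=0\qquad(v\in\mathbb{C}^3),\label{eq:select}\\
\int_{S^2}\tr(\Pi_\pm\,d\Pi_\pm\wedge d\Pi_\pm)=\pm4\pi\imath.\label{eq:chern}
\end{gather}
The first holds because $e_\pm^*(v\times e_\mp)=e_\mp\cdot(v\times e_\mp)=0$. The integrand in the second is $d(e_\pm^*de_\pm)=d(\mp\imath\cos\theta\,d\varphi)$.

Define $n=(\varepsilon_{\rm iso}\mu_{\rm iso}-\tau^2)^{1/2}$ and $n_\pm=n\pm\gamma$. Since $\det(\lambda J-m)=n^2-(\lambda-\gamma)^2$, the matrix $m^{-1}J$ has the eigenvalues $1/n_+$ and $-1/n_-$. It is similar to $m^{-1/2}Jm^{-1/2}$, so $a\le n_\pm\le b$. Its eigenprojections $\pi_\pm$ depend smoothly on $m$, and
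\begin{equation}\label{eq:eig}
m^{-1}S(p)=\sum_{\sigma=\pm1}\ \sum_{j=0,\pm1}\frac{\sigma j|p|}{n_\sigma}\;\pi_\sigma\otimes\Pi_j(p).
\end{equation}
The positive frequencies are those with $j=\sigma$. They form the two helicities.

Next we collect some properties of functions of $\cA$. By \eqref{eq:pos}, $\|g(\cA)\|\le C\sup|g|$. Moreover,
\[
(\cA-z)^{-1}=(\cC-zM)^{-1}M,\qquad e^{-\imath q\cdot x}\cA e^{\imath q\cdot x}=\cA+M^{-1}S(q).
\]
Let $g\in C_c^\infty(\R)$. The Helffer--Sj\"ostrand formula \cite[Chapter~14]{Zworski} and the resolvent identity show that $g(\cA)$ is norm continuous in $M\in L^\infty$. They also show that $e^{-\imath q\cdot x}g(\cA)e^{\imath q\cdot x}$ is norm smooth in $q$, with bounds depending only on $g$, $a$, and $b$.

Suppose that $M$ is periodic, with cell $Y$ and dual cell $Y^*$. A bounded operator $F$ that commutes with the lattice translations is called periodic. It has Bloch fibers $F(k)$ acting on periodic functions, and $F(k+q)$ is the fiber of $e^{-\imath q\cdot x}Fe^{\imath q\cdot x}$. For a reciprocal lattice vector $q$, we have $F(k+q)=e^{-\imath q\cdot x}F(k)e^{\imath q\cdot x}$. The fibers of $\cA$ are $M^{-1}S(D+k)$.

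The following lemma says that the null space of the curl does not affect positive frequencies. Estimates of this kind are known \cite{KKS}.

\begin{lemma}\label{lem:trace}
Assume \eqref{eq:pos}, and let $\cE$ be the spectral projection of $\cA$ for $[\Omega,2\Omega]$, $\Omega>0$. For every cube $Q$ of side at least $1/\Omega$,
\[
\|\chi_Q\cE\|_2^2+\|\cE\chi_Q\|_2^2\le C\Omega^3|Q|.
\]
If $M$ is periodic, then the rank of $\cE(k)$ is bounded in $k$.
\end{lemma}
\begin{proof}
This is proved in the appendix.
\end{proof}

We call a periodic operator $F$ \emph{regular} if $F(k)$ is norm smooth in $k$ and has bounded rank. Thus $g(\cA)$ is regular for $g\in C_c^\infty((0,\infty))$. Difference quotients of a regular family also have bounded rank, so the family is smooth in the trace norm. We put $\partial_j=\partial/\partial k_j$ and
\[
\tn{F}_r^r=(2\pi)^{-3}\int_{Y^*}\|F(k)\|_r^r\,dk .
\]
If $K(x,y)$ is the integral kernel of $F$ on $\R^3$ and $|K|$ is its Frobenius norm, then
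\begin{equation}\label{eq:parseval}
\tn{F}_2^2=\frac1{|Y|}\int_Y\int_{\R^3}|K(x,y)|^2\,dx\,dy .
\end{equation}
The family $\partial_jF$ corresponds to the kernel $-\imath(x_j-y_j)K(x,y)$.

If $W$ is invertible and $W-I$ is regular, we define
\[
\deg W=\frac1{24\pi^2}\int_{Y^*}\tr\,(W^{-1}dW)^{\wedge3}.
\]
H\"older's inequality gives, with an absolute constant,
\begin{equation}\label{eq:holder}
|\deg W|\le C\|W^{-1}\|^3\sum_{j=1}^3\tn{\partial_jW}_3^3 .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $W_0-I$ and $W_1-I$ be regular, let $W_0$ be invertible, and let $\|W_1-W_0\|\,\|W_0^{-1}\|\le1/2$. Then $\|W_1^{-1}\|\le2\|W_0^{-1}\|$ and $\deg W_1=\deg W_0$. In particular, the degree is constant along norm continuous paths on which it is defined.
\end{lemma}
\begin{proof}
A Neumann series inverts $W=(1-t)W_0+tW_1$ and gives the bound. Let $\vartheta=W^{-1}dW$ and $X=W^{-1}\partial_tW$. Then $\partial_t\vartheta=dX+[\vartheta,X]$ and $d\vartheta=-\vartheta\wedge\vartheta$. Hence
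\[
\partial_t\,\tr\,\vartheta^{\wedge3}=3\,d\,\tr(X\,\vartheta\wedge\vartheta).
\]
The two-form on the right is periodic in $k$, so Stokes' theorem applies.
\end{proof}

A \emph{loop} will mean a smooth map $w$ from $\R$ to the unit circle that equals $1$ outside a bounded interval and has winding number $\pm1$.

\begin{lemma}[The degree of one helicity]\label{lem:two}
Let $M$ be constant and biisotropic. Let $w$ be a loop such that $g=w-1$ is supported in $(0,\infty)$. For each sign $\sigma$ and every lattice,
\[
|\deg(I+\pi_\sigma g(\cA))|=2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:eig}, the operator is the Fourier multiplier
\[
W(p)=I+(w-1)R,\qquad w=w(|p|/n_\sigma),\qquad R=\pi_\sigma\otimes\Pi_\sigma(p).
\]
Its fiber at $k$ is the direct sum of the matrices $W(k+q)$ over the reciprocal lattice. The integral over $Y^*$ therefore unfolds to an integral over $\R^3$. From $R^2=R$ we obtain
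\[
W^{-1}dW=\frac{dw}{w}R+(w-1)\left(w^{-1}R\,dR\,(I-R)+(I-R)\,dR\,R\right).
\]
Since $w$ is radial and $R$ depends only on $p/|p|$, it follows that
\[
\tr\,(W^{-1}dW)^{\wedge3}=3\,\frac{(w-1)^2}{w^2}\,dw\wedge\tr(R\,dR\wedge dR).
\]
The radial integral of $(1-2w^{-1}+w^{-2})\,dw$ has modulus $4\pi$. So does the angular integral, by \eqref{eq:chern}. The degree thus has modulus $3(4\pi)^2/(24\pi^2)=2$.
\end{proof}

The last lemma of this section bounds the right side of \eqref{eq:holder} by a spatial moment. Its proof adapts a splitting argument of Rumin \cite{Rumin}.

\begin{lemma}\label{lem:GN}
If $F$ is regular with kernel $K$, then
\[
\tn{\partial_jF}_3^3\le\frac{4\|F\|}{|Y|}\int_Y\int_{\R^3}|x_j-y_j|^3|K(x,y)|^2\,dx\,dy .
\]
\end{lemma}
\begin{proof}
We may assume $F\ne0$. For $R>0$ consider the triangle wave
\[
\Delta_R(t)=\frac{8R}{\pi^2}\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2}\sin\frac{(2l+1)\pi t}{2R}.
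\]
It equals $t$ on $[-R,R]$ and has Lipschitz constant $1$, so $|t-\Delta_R(t)|\le2(|t|-R)_+$. The moduli of its coefficients add up to $R$. Let $F_R$ have the kernel $-\imath\Delta_R(x_j-y_j)K(x,y)$. Its fibers are combinations of translates of $F(k)$, and $\|F_R(k)\|\le R\|F\|$.

Let $s_i(k)$ be the singular values of $\partial_jF(k)$. Testing $\partial_jF(k)-F_R(k)$ on the pairs of singular vectors gives
\[
\sum_i\big(s_i(k)-R\|F\|\big)_+^2\le\|\partial_jF(k)-F_R(k)\|_2^2 .
\]
Integrate over $k$, apply \eqref{eq:parseval}, and then integrate over $R\in(0,\infty)$. The left side becomes $\tn{\partial_jF}_3^3/(3\|F\|)$. On the right side, use $\int_0^\infty4(|t|-R)_+^2\,dR=4|t|^3/3$.
\end{proof}

% ======================================================================
\section{The separation of the two helicities}\label{sec:sep}
% ======================================================================

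Lemma~\ref{lem:two} uses a projection $\pi_\sigma$ that commutes with $\cA$. In this section, we construct an approximate replacement in an inhomogeneous medium. Fix a large $\omega$ and put
\[
h=1/\omega,\qquad\delta=\delta(\omega),\qquad N=h\cA-I .
\]
We also use the path
\begin{equation}\label{eq:path}
M_t(x)=(1-t)M(x)+t\,m(0)\otimes I_3,\qquad0\le t\le1 .
\end{equation}
If $M$ satisfies one of (H1)--(H3), then so does $M_t$, with the same data. Indeed, a continuous $\gamma$ obeying \eqref{eq:dom} has a fixed sign, and for a fixed sign the conditions \eqref{eq:pos} and \eqref{eq:dom} are convex.

\begin{theorem}[Approximate helicity projection]\label{thm:sep}
Let $M$ be periodic and satisfy one of {\rm(H1)--(H3)}, and let $\omega\ge\omega_0$. There is a periodic operator $P$ with norm smooth fibers that preserves the domain of $\cA$ and has the following properties for all $u$ in that domain.
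\begin{itemize}
\item[\rm(a)] $\|P\|\le C$ and $\|\partial_jP(k)\|\le Ch$.
\item[\rm(b)] $\|[N,P]u\|\le C(h\|Nu\|+\delta\|u\|)$.
\item[\rm(c)] $\|(P^2-P)u\|\le C(\|Nu\|+h^{1/2}\|u\|)$.
\item[\rm(d)] If $M$ is constant and biisotropic, then for one sign $\sigma$ we have $\|(P-\pi_\sigma)u\|\le C(\|Nu\|+h^{1/2}\|u\|)$.
\item[\rm(e)] The operator $P_t$ constructed for $M_t$ is norm continuous in $t$.
\end{itemize}
\end{theorem}

It suffices to prove the estimates for Schwartz functions. These form a core for $\cC$, and (b) then shows that the domain is preserved.

\subsection{Biisotropic media}

Assume (H1). We use the left quantization $\Op(f)=f(x,hD)$ and the following standard facts \cite[Chapter~4]{Zworski}. If $f$ and all its derivatives are bounded, then $\|\Op(f)\|$ is bounded by finitely many of these bounds, uniformly for $h\le1$. If in addition $f$ vanishes for large $|p|$, and $\nu$ is a first order polynomial in $p$ whose coefficients have bounded derivatives of all orders, then $\Op(f)\Op(\nu)=\Op(f\nu)+O(h)$. Here and below, the remainders are estimated in operator norm.

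We have $N=\Op(\nu)$ with $\nu=m^{-1}S(p)-I$. Since $\pi_+$ commutes with $m^{-1}J$,
\begin{equation}\label{eq:V}
[N,\pi_+]=hV,\qquad V(x)=\sum_{j=1}^3\big(m^{-1}J\,\partial_{x_j}\pi_+\big)\otimes(e_j\times).
\end{equation}
Let $\Theta=\pi_+\otimes\Pi_++\pi_-\otimes\Pi_-$ be the projection onto the positive frequencies. The key observation is
\begin{equation}\label{eq:cancel}
\Theta V\Theta=0 .
\end{equation}
The two diagonal terms vanish because $\pi_\sigma(\partial_{x_j}\pi_+)\pi_\sigma=0$, which follows by differentiating $\pi_+^2=\pi_+$. The two mixed terms vanish by \eqref{eq:select}.

Choose $\chi\in C_c^\infty(\R^3\setminus\{0\})$ with $\chi(p)=1$ for $a/2\le|p|\le2b$, and set
\[
\nu^\sharp=(1-\chi)\nu^{-1}+\chi\sum_{\sigma}\sum_{j\ne\sigma}\Big(\frac{\sigma j|p|}{n_\sigma}-1\Big)^{-1}\pi_\sigma\otimes\Pi_j .
\]
By \eqref{eq:eig}, $\nu$ is singular only where $|p|=n_\pm(x)$. The same formula shows that $\nu^\sharp$ and all its derivatives are bounded, and that $\nu\nu^\sharp=\nu^\sharp\nu=I-\chi\Theta$. Define
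\[
P=\pi_+-h\,\Op(\nu^\sharp V).
\]
The Leibniz rule gives $N\Op(\nu^\sharp V)=V-\Op(\chi\Theta V)+O(h)$. By \eqref{eq:cancel}, we have $\chi\Theta V=(\chi\Theta V\nu^\sharp)\nu$, so
\[
\Op(\chi\Theta V)=\Op(\chi\Theta V\nu^\sharp)N+O(h).
\]
Combining these two identities with \eqref{eq:V}, we obtain
\[
[N,P]=h\,\Op\big(\chi\Theta V\nu^\sharp+\nu^\sharp V\big)N+O(h^2),
\]
which is (b). Conjugation by $e^{\imath q\cdot x}$ replaces $p$ by $p+hq$ in a symbol. This gives the smoothness of the fibers and (a). Properties (c) and (d) follow from $P=\pi_++O(h)$. Property (e) holds because the symbol and its derivatives depend continuously on $t$ in the supremum norm. This proves Theorem~\ref{thm:sep} under (H1).

\subsection{Chirality dominated media}

Assume (H2) or (H3). The two helicities now lie on opposite sides of the sphere $|p|=n(y)$. Put
\[
\rho(y,p)=\frac{|p|-n(y)}{\gamma_0},\qquad Z_r=\{(y,p):|\rho(y,p)|\le r\}.
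\]
On $Z_{1/2}$ we have $|p|\ge\gamma_0/2$ and $\big||p|-n_\pm\big|\ge\gamma_0/2$. By \eqref{eq:eig}, the eigenvalues of the Hermitian matrix $m^{-1/2}S(p)m^{-1/2}-I$ there have modulus at least $\gamma_0/(2b)$. With \eqref{eq:dom}, this gives
\begin{equation}\label{eq:barrier}
|(S(p)-M(y))v|\ge\frac{a\gamma_0}{4b}|v|\qquad\big((y,p)\in Z_{1/2},\ v\in\mathbb{C}^6\big).
\end{equation}
A wave can change its helicity only by tunneling through this region.

Define an isometry $U$ from $L^2(\R^3)$ to $L^2(\R^6)$ by
\[
(Uu)(x,y)=(\pi h)^{-3/4}e^{-|x-y|^2/(2h)}u(x).
\]
A function $f(y,p)$ acts on $L^2(\R^6)$ as $f(y,hD_x)$. This is a multiplication operator after a Fourier transform in $x$. With $X_j=x_j-y_j$, we have
\begin{equation}\label{eq:U}
hD_{x_j}U=U\,hD_j+\imath X_jU,\qquad h\partial_{y_j}U=X_jU .
\end{equation}
Let $\phi(y,p)\in[0,1]$ be a fixed smooth function of $\rho$ that equals $1$ for $\rho\le-1/8$ and $0$ for $\rho\ge1/8$. Our operator is
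\begin{equation}\label{eq:P}
P=U^*\phi\,U .
\end{equation}

To estimate it, we approximate $M$ by a trigonometric polynomial. Let $c_2>0$ be a small constant, to be fixed in Lemma~\ref{lem:tunnel}. Take $\varphi\in C_c^\infty(\{|q|<1\})$ equal to $1$ near $0$, and put $M^\circ=\varphi(D/R)M$, where
\[
\begin{array}{lll}
\varrho=(s/c_2)\,h\log(1/h),&\quad R=1/\varrho&\quad\mbox{under (H2)},\\[2pt]
\varrho=\min(1,\varrho_0),&\quad R=\gamma_0/(8h)&\quad\mbox{under (H3)}.
\end{array}
\]
Let $\alpha=c_2\varrho$ and $\ch(q)=\sum_{l=1}^3\cosh(\varrho q_l)$. Note that $\ch(D)f=\frac12\sum_{l,\pm}f(\cdot\pm\imath\varrho e_l)$. For small $h$, we have $h\le\varrho\le1$, $hR\le\gamma_0/8$, and
\begin{gather}
\|\nabla M^\circ\|_\infty+\|\ch(D)\nabla M^\circ\|_\infty\le C,\label{eq:ap1}\\
\|M-M^\circ\|_\infty+e^{-\alpha/h}\le C\delta.\label{eq:ap2}
\end{gather}
The constant in \eqref{eq:ap1} does not depend on $c_2$.

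Indeed, under (H2) the convolution kernels of $\varphi(\varrho D)$ and $\ch(D)\varphi(\varrho D)$ are dilates of fixed Schwartz functions. This gives \eqref{eq:ap1}. Taylor's formula gives $\|M-M^\circ\|_\infty\le C\varrho^s$, and $e^{-\alpha/h}=h^s$. Under (H3), the functions $\ch(D)M$ and $\ch(D)\nabla M$ are bounded by Cauchy's estimates. The inverse Fourier transform of $(1-\varphi(q/R))/\ch(q)$ has $L^1$ norm at most $Ce^{-cR}$. Both bounds follow if $c_*$ is small enough.

Let $\psi(y,p)$ be $-\alpha$ times a fixed smooth function of $\rho$ with values in $[0,1]$, chosen so that $\psi=0$ on $Z_{1/4}$ and $\psi=-\alpha$ outside $Z_{1/2}$.

\begin{lemma}\label{lem:conj}
For sufficiently small $c_2$, we have $\|e^{\psi/h}M^\circ(x)e^{-\psi/h}-M^\circ(x)\|\le C\alpha$ on $L^2(\R^6)$, with $C$ independent of $c_2$.
\end{lemma}
\begin{proof}
Fix $y$ and put $\Psi(k)=\psi(y,hk)/h$. Then $|\partial^\beta\Psi|\le C\alpha h^{|\beta|-1}$ for $1\le|\beta|\le5$. For a plane wave,
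\[
e^{\Psi(D)}e^{\imath q\cdot x}e^{-\Psi(D)}-e^{\imath q\cdot x}=e^{\imath q\cdot x}\sum_jq_j\,\ch(q)\,\Xi_j(D,q),
\]
where
\[
\Xi_j(k,q)=\frac1{\ch(q)}\int_0^1(\partial_j\Psi)(k+tq)\,e^{\Psi(k+tq)-\Psi(k)}\,dt .
\]
We have $\ch(q)\ge\frac12e^{\varrho|q|/\sqrt3}$ and $|\partial^\beta\ch|\le\varrho^{|\beta|}\ch$. The exponential in the integral is at most $e^{Cc_2\varrho|q|}$. Since $h\le\varrho$, for small $c_2$ we get
\[
|\partial_q^\beta\Xi_j(k,q)|\le C\alpha\varrho^{|\beta|}e^{-\varrho|q|/4}\qquad(|\beta|\le4).
\]
Hence $\Xi_j(k,q)=\int\widehat\Xi_j(k,z)e^{-\imath q\cdot z}dz$, with
\[
\sup_k|\widehat\Xi_j(k,z)|\le C\alpha\varrho^{-3}(1+|z|/\varrho)^{-4}.
\]
Summing over the finitely many Fourier modes of $M^\circ$ yields
\[
e^{\Psi(D)}M^\circ e^{-\Psi(D)}-M^\circ=\sum_j\int\big(\ch(D)D_jM^\circ\big)(x-z)\;\widehat\Xi_j(D,z)\,dz .
\]
By \eqref{eq:ap1}, the norm is at most $C\alpha$, uniformly in $y$.
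\end{proof}

\begin{lemma}[Tunneling estimate]\label{lem:tunnel}
Let $\cL=MN=S(hD)-M$. For small $h$,
\[
\|\chi_{Z_{1/4}}Uu\|\le C(\|\cL u\|+\delta\|u\|).
\]
\end{lemma}
\begin{proof}
Put $v=e^{\psi/h}Uu$. We have $e^{\psi/h}X_j=(X_j-\imath\partial_{p_j}\psi)e^{\psi/h}$, so \eqref{eq:U} gives
\[
h\partial_{y_j}v=X_jv+(\partial_{y_j}\psi-\imath\partial_{p_j}\psi)v .
\]
Integration by parts in $y_j$ shows that $\mathrm{Re}\langle h\partial_{y_j}v,X_jv\rangle=\frac h2\|v\|^2$. Therefore $\|X_jv\|^2\le\frac h2\|v\|^2+C\alpha\|v\|\|X_jv\|$, and so
\begin{equation}\label{eq:X}
\|X_jv\|\le C(h^{1/2}+\alpha)\|v\|.
\end{equation}
The first identity in \eqref{eq:U} gives
\begin{align*}
e^{\psi/h}U\big(S(hD)-M^\circ\big)u={}&\big(S(p)-M(y)\big)v-\imath S(X-\imath\nabla_p\psi)v\\
&-\big(M^\circ(x)-M(y)\big)v-\big(e^{\psi/h}M^\circ e^{-\psi/h}-M^\circ\big)v .
\end{align*}
Since $\psi\le0$, the left side has norm at most $\|\cL u\|+C\delta\|u\|$. Also, $\|M^\circ(x)-M(y)\|\le C\delta+C|x-y|$. By \eqref{eq:X} and Lemma~\ref{lem:conj}, the last three terms have total norm at most $(C_3\alpha+Ch^{1/2}+C\delta)\|v\|$, where $C_3$ is independent of $c_2$. Now \eqref{eq:barrier} implies
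\[
\frac{a\gamma_0}{4b}\|\chi_{Z_{1/2}}v\|\le\|\cL u\|+C\delta\|u\|+(C_3\alpha+Ch^{1/2}+C\delta)\|v\|.
\]
On the complement, $\|(1-\chi_{Z_{1/2}})v\|\le e^{-\alpha/h}\|u\|\le C\delta\|u\|$. Recall that $\alpha\le c_2$. We fix $c_2$ so that Lemma~\ref{lem:conj} applies and $C_3c_2\le a\gamma_0/(16b)$. For small $h$ the terms containing $\|v\|$ can then be absorbed, which gives $\|v\|\le C(\|\cL u\|+\delta\|u\|)$. Finally, $\chi_{Z_{1/4}}v=\chi_{Z_{1/4}}Uu$.
\end{proof}

We can now verify Theorem~\ref{thm:sep} for the operator \eqref{eq:P}. It is periodic because $n$ is. We have $e^{-\imath q\cdot x}Pe^{\imath q\cdot x}=U^*\phi(y,p+hq)U$, which gives the smoothness of the fibers and (a). Along the path \eqref{eq:path}, $\phi$ is continuous in the supremum norm, which gives (e).

For (b), note that $(hD_{x_j}+hD_{y_j})U=U\,hD_j$ by \eqref{eq:U}. Thus
\[
[S(hD),P]=-\imath h\,U^*S(\nabla_y\phi)U,\qquad[M^\circ,P]=U^*[M^\circ(x),\phi]\,U .
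\]
The function $\nabla_y\phi$ is bounded and supported in $Z_{1/4}$. For fixed $y$, the operator $\phi$ is convolution with $h^{-3}\kappa_y(\cdot/h)$, where the $\kappa_y$ form a bounded set of Schwartz functions. Its commutator with a Lipschitz function is therefore $O(h)$. In particular, $\|[M^\circ,\phi]\|\le Ch$ and $\|[M^{-1},P]\|\le Ch$.

Multiplication by $M^\circ$ shifts $p$ by at most $hR\le\gamma_0/8$. Starting outside $Z_{1/4}$, such a shift does not change $\phi$. Hence $[M^\circ,\phi]=[M^\circ,\phi]\chi_{Z_{1/4}}$. With \eqref{eq:ap2} and Lemma~\ref{lem:tunnel}, we obtain
\[
\|[\cL,P]u\|\le Ch\|\chi_{Z_{1/4}}Uu\|+C\delta\|u\|\le C(h\|\cL u\|+\delta\|u\|).
\]
Since $[N,P]=M^{-1}[\cL,P]+[M^{-1},P]\cL$, this proves (b).

For (c), a Gaussian integral shows that the kernel of $UU^*$ in the variables $(y,p)$ has modulus
\[
(2\pi h)^{-3}\exp\big(-(|y-y'|^2+|p-p'|^2)/(4h)\big).
\]
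As $\phi$ is Lipschitz, Schur's test gives $\|[UU^*,\phi]\|\le Ch^{1/2}$. Therefore
\[
P^2-P=U^*(\phi^2-\phi)U+O(h^{1/2}).
\]
The function $\phi^2-\phi$ is supported in $Z_{1/4}$, and $\delta\le Ch^{1/2}$. So (c) follows from Lemma~\ref{lem:tunnel}.

For (d), let $M$ be constant and biisotropic. Then $P$ is the Fourier multiplier whose symbol is the convolution of $\phi$ with $(\pi h)^{-3/2}e^{-|p|^2/h}$. Thus $P=\phi(hD)+O(h^{1/2})$. Choose $\sigma$ with $n_\sigma=n-|\gamma|$. The matrix $\phi(p)I-\pi_\sigma$ vanishes on the range of $\pi_{\sigma'}\otimes\Pi_j$ if $j=\sigma'$ and $\big||p|-n_{\sigma'}\big|\le\gamma_0/2$. In every other case, the eigenvalue of the symbol of $N$ on that range has modulus at least $\gamma_0/(2b)$. This gives (d) and completes the proof of Theorem~\ref{thm:sep}.

% ======================================================================
\section{Band gaps and wave propagation at high frequencies}\label{sec:main}
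% ======================================================================

From now on, $M$ need not be periodic. For $g\in C_c^\infty((0,\infty))$, Lemma~\ref{lem:trace} shows that $g(\cA)$ has a locally square integrable kernel $K_g$. With $Q_L=[-L,L)^3$ for positive integers $L$, we define the moments per unit volume
\[
[g]_{r,L}=\frac1{|Q_L|}\int_{Q_L}\int_{\R^3}|x-y|^r|K_g(x,y)|^2\,dx\,dy,\qquad r=0,3 .
\]
The next lemma reduces their study to periodic supercells.

\begin{lemma}\label{lem:per}
Let $M$ satisfy one of {\rm(H1)--(H3)}. There are $2L\Z^3$-periodic media $M^{(L)}$ that satisfy the same hypothesis, with data depending only on the data of $M$, and have the following property. For each $g\in C_c^\infty((0,\infty))$ and $r=0,3$, the values of $[g]_{r,L}$ for $M$ and for $M^{(L)}$ are finite, and their difference tends to zero as $L\to\infty$.
\end{lemma}
\begin{proof}
This is proved in the appendix.
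\end{proof}

Under (H3), we take $c_*$ small enough for the data of the media $M^{(L)}$.

\subsection{The degree of a narrow frequency window}

Both main theorems follow from the next estimate.

\begin{proposition}\label{prop:window}
Let $M$ satisfy one of {\rm(H1)--(H3)}. There are $c_0,c>0$ such that every loop $w$ has constants $\omega_1,C_1,c_1>0$, depending on $w$ and the data, with the following property. Suppose that
\begin{equation}\label{eq:window}
\omega\ge\omega_1,\qquad C_1\omega\delta(\omega)\le\eta\le c_1\omega,
\end{equation}
and that $g\in C_c^\infty((0,\infty))$ satisfies
\begin{equation}\label{eq:close}
\sup_{\lambda\in\R}\Big|1+g(\lambda)-w\Big(\frac{\lambda-\omega}{\eta}\Big)\Big|\le c_0 .
\end{equation}
Then
\[
\liminf_{L\to\infty}\big([g]_{3,L}+\omega^{-3}[g]_{0,L}\big)\ge c .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:per}, it suffices to prove $[g]_{3,L}+\omega^{-3}[g]_{0,L}\ge c$ for a $2L\Z^3$-periodic medium, with constants independent of $L$. Let $w=1$ outside $[-B,B]$, and take $c_1\le1/(2B)$. Put
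\[
g_0(\lambda)=w\Big(\frac{\lambda-\omega}\eta\Big)-1,\qquad F=g_0(\cA),\qquad\widetilde F=\overline{g_0}(\cA),\qquad W=I+PF,
\]
with $P$ from Theorem~\ref{thm:sep}. The operator $W-I$ is regular. Since $|w|=1$, we have $F+\widetilde F+F\widetilde F=0$. Constants that may depend on $w$ are written $C_w$.

\emph{Step 1: $W$ is invertible.} Let $\cE$ be the spectral projection of $\cA$ for $[\omega-B\eta,\omega+B\eta]$. Then $\|N\cE\|\le C_wh\eta$. Parts (b) and (c) of Theorem~\ref{thm:sep} give
\[
\|[\cA,P]\cE\|\le C_w(h\eta+\delta/h),\qquad\|(P^2-P)\cE\|\le C_w(h\eta+h^{1/2}).
\]
Write $g_0(\lambda)=\int\widehat g_0(t)e^{\imath t\lambda}dt$, so that $\int|t\,\widehat g_0(t)|\,dt\le C_w/\eta$. Duhamel's formula
\[
[e^{\imath t\cA},P]\cE=\imath\int_0^te^{\imath(t-t')\cA}[\cA,P]\cE\,e^{\imath t'\cA}\,dt'
\]
then yields $\|[F,P]\cE\|\le C_w(h+\delta/(h\eta))$. We also have
\[
(I+PF)(I+P\widetilde F)=I+(P^2-P)\cE F\widetilde F+P[F,P]\cE\widetilde F .
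\]
The last two terms have norm at most $C_w(h^{1/2}+h\eta+\delta/(h\eta))$. By \eqref{eq:window}, this is at most $1/2$ if $\omega_1$ and $C_1$ are large and $c_1$ is small. Each fiber $W(k)$ therefore has a right inverse. As it differs from the identity by an operator of finite rank, it is invertible, and
\[
\|W^{-1}\|\le2\|I+P\widetilde F\|\le C_2 .
\]
The constant $C_2$ does not depend on $w$, because $|g_0|\le2$.

\emph{Step 2: the degree is $\pm2$.} Step 1 applies to every medium $M_t$ in \eqref{eq:path}. The resulting operators $W_t=I+P_tg_0(\cA_t)$ depend continuously on $t$, so they have the same degree. At $t=1$, Theorem~\ref{thm:sep}(d) gives
\[
\|W_1-(I+\pi_\sigma g_0(\cA_1))\|\le C_w(h\eta+h^{1/2}).
\]
After another adjustment of $\omega_1$ and $c_1$, this is at most $1/(2C_2)$. Lemmas~\ref{lem:stable} and \ref{lem:two} now show that $|\deg W|=2$.

\emph{Step 3: the moments.} Put $F'=g(\cA)$ and $W'=I+PF'$. By \eqref{eq:close}, $\|W'-W\|\le Cc_0$. Choose $c_0\le1$ with $Cc_0\le1/(2C_2)$. This choice is independent of $w$. Lemma~\ref{lem:stable} gives $|\deg W'|=2$ and $\|W'^{-1}\|\le2C_2$. We have $\partial_jW'=P\,\partial_jF'+(\partial_jP)F'$ and $\|F'\|\le C$. Hence \eqref{eq:holder}, Theorem~\ref{thm:sep}(a), Lemma~\ref{lem:GN}, and \eqref{eq:parseval} imply
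\[
2\le C\Big(\sum_j\tn{\partial_jF'}_3^3+h^3\|F'\|\,\tn{F'}_2^2\Big)\le C\big([g]_{3,L}+h^3[g]_{0,L}\big).
\]
This is the required bound.
\end{proof}

\subsection{The widths of the gaps}

\begin{theorem}[High-frequency gaps]\label{thm:gap}
Assume \eqref{eq:pos}. For every $\omega\ge2$,
\[
\dist(\omega,\spec\,\cA)\le
\begin{cases}
C\,\omega^{-1}&\mbox{under {\rm(H1)}},\\
C\,\omega^{1-s}\log^s\omega&\mbox{under {\rm(H2)}},\\
C\,e^{-c\omega}&\mbox{under {\rm(H3)}}.
\end{cases}
\]
A gap with midpoint $\omega$ has at most twice this width. The constants depend only on the data.
\end{theorem}
\begin{proof}
Fix a loop $w$ that equals $1$ outside $[-1,1]$. For large $\omega$, the choice $\eta=C_1\omega\delta(\omega)$ satisfies \eqref{eq:window}. Apply Proposition~\ref{prop:window} with $g(\lambda)=w((\lambda-\omega)/\eta)-1$. It shows that $g(\cA)\ne0$, so the spectrum meets $[\omega-\eta,\omega+\eta]$. The remaining bounded range of $\omega$ is covered by enlarging $C$, since $0\in\spec\,\cA$.
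\end{proof}

\begin{corollary}\label{cor:crystal}
Let $M$ be periodic and satisfy \eqref{eq:pos}.
\begin{itemize}
\item[\rm(i)] If $\xi=\zeta=0$ and $\varepsilon,\mu$ are smooth scalar functions, then the gaps in $(0,\infty)$ of the operator $\varepsilon^{-1}\nabla\times\mu^{-1}\nabla\times$ have uniformly bounded lengths.
\item[\rm(ii)] Let $M$ be chirality dominated. The measure of $[\Omega,\infty)\setminus\spec\,\cA$ is finite if $M\in C^5$. As $\Omega\to\infty$, it is $O(\Omega^{-l})$ for every $l$ if $M$ is smooth, and $O(e^{-c\Omega})$ if $M$ is real analytic. These bounds may depend on the lattice.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), eliminating $H$ shows that $\omega^2$ belongs to the spectrum of the double-curl operator whenever $0\ne\omega\in\spec\,\cA$. An error $O(1/\omega)$ in $\omega$ is an error $O(1)$ in $\omega^2$.

For (ii), suppose that $G$ gaps meet $[\Omega,2\Omega]$, and let $\cE$ be the spectral projection for this interval. The part of the spectrum between two consecutive gaps has a Riesz projection whose fibers are continuous in $k$. Their rank is constant and positive. Hence $\cE(k)$ has rank at least $G-1$ for all $k$. By \eqref{eq:parseval} and Lemma~\ref{lem:trace},
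\[
(G-1)/|Y|\le\tn{\cE}_2^2\le C\Omega^3 .
\]
Theorem~\ref{thm:gap} and its proof now bound the measure of $[\Omega,2\Omega]\setminus\spec\,\cA$ by $C(1+|Y|\Omega^3)\,\Omega\,\delta(\Omega)$. Summing over dyadic intervals proves (ii).
\end{proof}

\subsection{Propagation in disordered media}

In a disordered medium, an interval may belong to the spectrum and still consist of localized modes. The degree limits this possibility as well. For a frequency filter $f$, put $f_t(\lambda)=e^{-\imath t\lambda}f(\lambda)$. Then $K_{f_t}(\cdot,y)$ describes the field at time $t$ produced by a filtered point excitation at $y$. As in \cite{GKS}, we average in time and define
\[
\cM_L(f,T)=\frac1T\int_0^\infty e^{-t/T}[f_t]_{3,L}\,dt,\qquad\cM(f,T)=\liminf_{L\to\infty}\cM_L(f,T).
\]

\begin{theorem}[Spreading of wave packets]\label{thm:transport}
Assume \eqref{eq:pos} and one of {\rm(H1)--(H3)}, and let $\Omega\ge\omega_0$. Let $f$ be smooth and supported in $[\Omega,2\Omega]$, with $0\le f\le1$ and $f=1$ on an interval $\mathcal I$. Then
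\[
\cM(f,T)\ge c\,|\mathcal I|\,T-C\qquad\mbox{for}\quad0<T\le\frac{c}{\Omega\,\delta(\Omega)} .
\]
\end{theorem}
\begin{proof}
The function $(z+\imath)/(z-\imath)$, $z\in\R$, winds once around the unit circle and tends to $1$ at infinity. We can therefore fix a loop $w$ that is uniformly within $c_0$ of it and equals $1$ outside $[-B,B]$, where $B\ge2/c_0$.

Let $\eta=1/(2T)$. If $\eta>c_1\Omega$, then $|\mathcal I|T\le1/(2c_1)$, and the claim holds for a large $C$. Otherwise, the restriction on $T$ ensures \eqref{eq:window} for all $\omega\in[\Omega,2\Omega]$. Define
\[
g_\omega(\lambda)=\frac{2\imath\eta f(\lambda)}{\lambda-\omega-\imath\eta}=-2\eta\int_0^\infty e^{\imath t\omega-\eta t}f_t(\lambda)\,dt .
\]
Let $\mathcal I'$ be the set of $\omega$ with $[\omega-B\eta,\omega+B\eta]\subset\mathcal I$. Then $|\mathcal I'|\ge|\mathcal I|-B/T$. For $\omega\in\mathcal I'$, put $z=(\lambda-\omega)/\eta$. We have $1+g_\omega=(z+\imath)/(z-\imath)$ if $|z|\le B$, and $|g_\omega|\le2/B$ otherwise. So $g_\omega$ satisfies \eqref{eq:close}.

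Plancherel's theorem in the variables $t$ and $\omega$ gives
\[
\int_\R[g_\omega]_{r,L}\,d\omega=\frac{2\pi}{T^2}\int_0^\infty e^{-t/T}[f_t]_{r,L}\,dt\qquad(r=0,3).
\]
For $r=3$, one first truncates the weight $|x-y|^3$ and then uses monotone convergence. Lemma~\ref{lem:trace} gives $[f_t]_{0,L}\le C\Omega^3$. Consequently,
\[
\frac{2\pi}T\big(\cM_L(f,T)+C\big)\ge\int_{\mathcal I'}\big([g_\omega]_{3,L}+\omega^{-3}[g_\omega]_{0,L}\big)\,d\omega .
\]
By Fatou's lemma and Proposition~\ref{prop:window}, the lower limit of the right side is at least $c(|\mathcal I|-B/T)$. This proves the theorem.
\end{proof}

The zeroth moment is at most $C\Omega^3$, so it is natural to define a localization length $\ell\in[0,\infty]$ by $\ell^3=\Omega^{-3}\sup_T\cM(f,T)$. If $|\mathcal I|\ge\Omega/2$ and $\Omega$ is large, Theorem~\ref{thm:transport} gives
\[
\ell\ge c\,\Omega^{-1}\delta(\Omega)^{-1/3}.
\]
This bound grows faster than every power of $\Omega$ if (H2) holds for all $s$. It grows exponentially under (H3).

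The theorem holds for each individual medium. Suppose that $M$ is random and $\Z^3$-stationary, with deterministic data. Then the expectation of $\cM_L$ does not depend on $L$. By Fatou's lemma, the same lower bound holds for the expected moment of the excitations in one unit cube. No independence assumption is needed.

\subsection{Remarks on chiral and pseudochiral media}

The chiral constitutive law in \cite{Chern} is $\mu=1$, $\xi=\imath\gamma$, $\zeta=-\imath\gamma$, with $\gamma^2<\varepsilon$. For smooth periodic $\varepsilon$ and $\gamma$, it satisfies (H1) throughout this subcritical range. If $\gamma$ has no zeros, it also satisfies (H2) for every $s$. In particular, one may add any subcritical constant chirality $\gamma\ne0$ to an analytic dielectric crystal, and the gaps of the resulting crystal decay exponentially. Our constants deteriorate as $\gamma\to0$.

Adding the pseudochiral coupling $\imath\gamma_{\rm p}(e_1e_3^\top+e_3e_1^\top)$ to $\xi$, and its adjoint to $\zeta$, leaves $m$ unchanged and gives $\|M-m\otimes I_3\|=|\gamma_{\rm p}|$. Condition \eqref{eq:dom} thus allows $|\gamma_{\rm p}|\le a\gamma_0/(4b)$. Purely pseudochiral media are not covered. Neither are discontinuous coefficients, such as those in the numerical experiments of \cite{Chern}.

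% ======================================================================
\section{Conclusions}\label{sec:concl}
% ======================================================================

Each helicity of the single-curl operator carries a degree of modulus two, and a gap cannot contain a frequency window in which this degree persists. In smooth biisotropic media, the selection rule \eqref{eq:select} preserves it down to windows of width $O(1/\omega)$. In analytic chirality dominated media, a barrier in phase space preserves it down to exponentially narrow windows. This bounds the gaps at any contrast. In the latter class it also forces averaged wave packets to spread for exponentially long times.

We have not shown that the rates are optimal. It also remains open whether a smooth chiral crystal can have infinitely many gaps, and whether the localization length is in fact infinite.

% ======================================================================
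\section*{Appendix}
% ======================================================================

\emph{Proof of Lemma~\ref{lem:trace}.} A dilation preserves \eqref{eq:pos}, so we may take $\Omega=1$. By covering, we may take $Q$ to be a unit cube. Let $\Lambda=(1-\Delta)^{1/2}$, and let the divergence act on the electric and magnetic components separately. We first claim that
\begin{equation}\tag{A.1}
\|v\|\le C\big(\|\Lambda^{-1}v\|+\|\Lambda^{-1}\cC v\|+\|\Lambda^{-1}\nabla\cdot(Mv)\|\big).
\end{equation}
Write $v=v_0+v_\perp+v_\parallel$. Here $v_0$ contains the wave vectors of length at most $1$, and $v_\perp$ and $v_\parallel$ are the transverse and longitudinal parts of the rest. The first two terms in (A.1) control $v_0$ and $v_\perp$. For the remaining part,
\[
a\|v_\parallel\|^2\le\langle Mv_\parallel,v_\parallel\rangle\le\big(\sqrt2\,\|\Lambda^{-1}\nabla\cdot(Mv)\|+b\|v_0+v_\perp\|\big)\|v_\parallel\|.
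\]
This proves (A.1), both on $\R^3$ and on each Bloch fiber.

If $u$ is in the range of $\cE$, then $Mu$ is in the range of $\cC$, so $\nabla\cdot(Mu)=0$. Take $\varphi,\widetilde\varphi\in C_c^\infty(\R^3)$ with $\widetilde\varphi=1$ on the support of $\varphi$. Then
\[
\cC(\varphi u)=\varphi M\cA u+S(D\varphi)u,\qquad\nabla\cdot(M\varphi u)=\nabla\varphi\cdot Mu .
\]
Apply (A.1) to $\varphi\cE u$, and note that $\cA\cE=\cE\cA\cE$ is bounded. The min-max principle for singular values and H\"older's inequality give
\[
\|\varphi\cE\|_4\le C\|\Lambda^{-1}\widetilde\varphi\|_4\,\|\widetilde\varphi\cE\|,\qquad
\|\varphi\cE\|_2\le C\|\Lambda^{-1}\widetilde\varphi\|_4\,\|\widetilde\varphi\cE\|_4 .
\]
The factor $\|\Lambda^{-1}\widetilde\varphi\|_4$ is finite, by the inequality $\|f(D)g(x)\|_4\le C\|f\|_{L^4}\|g\|_{L^4}$ \cite[Theorem~4.1]{Simon}. Use the first estimate for $\widetilde\varphi$, with a still larger cutoff, and insert it into the second. This bounds $\|\chi_Q\cE\|_2$. The bound for $\cE\chi_Q$ follows from $\cE^*=M\cE M^{-1}$.

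On a fiber, we take $\varphi=1$ and obtain $\|\cE(k)\|_4\le C\|(1+|D+k|^2)^{-1/2}\|_4$. The right side is bounded in $k$. The nonzero singular values of a projection are at least $1$, so the rank is bounded.

\medskip
\emph{Proof of Lemma~\ref{lem:per}.} Let $\theta_L$ be the convolution of $\chi_{Q_L}$ with $\pi^{-3/2}e^{-|x|^2}$, and put
\[
M^{(L)}(x)=\sum_{l\in2L\Z^3}\theta_L(x-l)M(x-l).
\]
For real $x$ this is a convex combination of values of $M$. It therefore preserves \eqref{eq:pos}, biisotropy, and \eqref{eq:dom}. We have $\sum_l|\partial^\beta\theta_L(x-l)|\le C_\beta$ for real $x$, and $\sum_l|\theta_L(x-l)|\le e^{|\mathrm{Im}\,x|^2}$ for complex $x$. Hence the regularity bounds hold uniformly in $L$.

Fix $g$, and let the constants below depend on it. Let $\chi_j$ be the indicator function of $j+[0,1)^3$, $j\in\Z^3$. For every medium satisfying \eqref{eq:pos},
\begin{equation}\tag{A.2}
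\|\chi_ig(\cA)\chi_j\|\le C\langle i-j\rangle^{-14},\qquad\|\chi_ig(\cA)\chi_j\|_1\le C .
\end{equation}
The first bound holds because all iterated commutators of $g(\cA)$ with the coordinates are bounded, by the smoothness in $q$ noted in Section~\ref{sec:degree}. The second follows from Lemma~\ref{lem:trace}, after covering the support of $g$ by finitely many dyadic intervals.

Let $M'=M^{(L)}$, $G=(\cC-zM)^{-1}$, and $G'=(\cC-zM')^{-1}$. Then
\[
(\cA-z)^{-1}-(\cA'-z)^{-1}=G(M-M')(I+zG'M').
\]
The commutators of $\cC$ with the coordinates are bounded. For bounded nonreal $z$, this gives $\|\langle x-j\rangle G'M'\chi_j\|\le C|\mathrm{Im}\,z|^{-2}$. The Helffer--Sj\"ostrand formula now yields
\[
\|(g(\cA)-g(\cA'))\chi_j\|\le Cd_j,\qquad d_j=\sup_x\frac{\|M(x)-M'(x)\|}{\langle x-j\rangle}.
\]
We combine this with (A.2) and the inequality $\|F\|_2^2\le\|F\|_1\|F\|$ to get
\[
\|\chi_i(g(\cA)-g(\cA'))\chi_j\|_2^2\le Cd_j^{1/2}\langle i-j\rangle^{-7}.
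\]
The right side remains summable in $i$ after multiplication by $\langle i-j\rangle^3$. By (A.2), the moments of order $0$ and $3$ with $y\in j+[0,1)^3$ are uniformly bounded for both media. By the last estimate and the triangle inequality, they differ by at most $Cd_j^{1/4}$.

Finally, $\|M(x)-M'(x)\|\le b(1-\theta_L(x))$. Hence $d_j\le C/(1+\dist(j,\partial Q_L))$ for $j\in Q_L$. The average of $d_j^{1/4}$ over these $j$ tends to zero, which proves the lemma.

\begin{thebibliography}{99}

\bibitem{Ammari} H. Ammari, Y. Gao, and J. Qiu, \emph{The Maxwell Bethe--Sommerfeld problem I: Thin-layer induction and results for planar TE modes}, arXiv:2611.20188, 2026.

\bibitem{Chern} R.-L. Chern, H.-E. Hsieh, T.-M. Huang, W.-W. Lin, and W. Wang, \emph{Singular value decompositions for single-curl operators in three-dimensional Maxwell's equations for complex media}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~203--224; arXiv:1402.6297.

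\bibitem{Fernandez} I. Fernandez-Corbaton, \emph{Helicity and duality symmetry in light matter interactions: Theory and applications}, arXiv:1407.4432, 2014.

\bibitem{FigotinKlein} A. Figotin and A. Klein, \emph{Localization of classical waves II: Electromagnetic waves}, Comm. Math. Phys., 184 (1997), pp.~411--441.

\bibitem{GKS} F. Germinet, A. Klein, and J. H. Schenker, \emph{Dynamical delocalization in random Landau Hamiltonians}, Ann. of Math., 166 (2007), pp.~215--244.

\bibitem{Hochstadt} H. Hochstadt, \emph{Estimates on the stability intervals for Hill's equation}, Proc. Amer. Math. Soc., 14 (1963), pp.~930--932.

\bibitem{John} S. John, \emph{Strong localization of photons in certain disordered dielectric superlattices}, Phys. Rev. Lett., 58 (1987), pp.~2486--2489.

\bibitem{KKS} A. Klein, A. Koines, and M. Seifert, \emph{Generalized eigenfunctions for waves in inhomogeneous media}, J. Funct. Anal., 190 (2002), pp.~255--291.

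\bibitem{Kuchment} P. Kuchment, \emph{An overview of periodic elliptic operators}, Bull. Amer. Math. Soc., 53 (2016), pp.~343--414.

\bibitem{Liang} X. Liang, Z.-C. Guo, T.-M. Huang, T. Li, and W.-W. Lin, \emph{Bifurcation analysis of the eigenstructure of the discrete single-curl operator in three-dimensional Maxwell's equations with Pasteur media}, arXiv:2012.00479, 2020.

\bibitem{Martinez} A. Martinez, \emph{An Introduction to Semiclassical and Microlocal Analysis}, Springer, New York, 2002.

\bibitem{Micklitz} T. Micklitz and A. Altland, \emph{Topology in the random scattering of light}, arXiv:2405.13277, 2024.

\bibitem{Parnovski} L. Parnovski, \emph{Bethe--Sommerfeld conjecture}, Ann. Henri Poincar\'e, 9 (2008), pp.~457--508.

\bibitem{Prodan} E. Prodan and H. Schulz-Baldes, \emph{Bulk and Boundary Invariants for Complex Topological Insulators}, Springer, Cham, 2016.

\bibitem{Rumin} M. Rumin, \emph{Balanced distribution-energy inequalities and related entropy bounds}, Duke Math. J., 160 (2011), pp.~567--597.

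\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS, Providence, RI, 2005.

\bibitem{Teufel} S. Teufel, \emph{Adiabatic Perturbation Theory in Quantum Dynamics}, Lecture Notes in Math. 1821, Springer, Berlin, 2003.

\bibitem{Trubowitz} E. Trubowitz, \emph{The inverse problem for periodic potentials}, Comm. Pure Appl. Math., 30 (1977), pp.~321--337.

\bibitem{Vorobets} M. Vorobets, \emph{On the Bethe--Sommerfeld conjecture for periodic Maxwell operators}, arXiv:0910.2742, 2009.

\bibitem{Zworski} M. Zworski, \emph{Semiclassical Analysis}, AMS, Providence, RI, 2012.

\end{thebibliography}

\end{document}
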